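# Batched Neural Bandits: Minimax Regret on Every Context Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

A batched contextual bandit learner may deploy only $B$ policies in $T$ rounds. For neural reward models, Gu et al. (2021) proved regret $\tilde O(\tilde d\sqrt T+\tilde dT/B)$, where $\tilde d$ is the effective dimension. This was later improved to $\tilde O(\sqrt{\tilde dT}+\tilde dT/B)$. We show that both terms can be polynomially loose. For every context domain, number of arms and number of fixed batches, we determine the minimax regret up to logarithmic factors in terms of Kolmogorov widths. For adaptive batches we do the same, up to a polylogarithmic factor in $B$. Our upper bounds also cover rewards outside the kernel space. On the sphere they give the optimal rates for kernel rewards and, with a constant number of arms, for Hölder rewards. In both cases adaptive batches gain at most logarithmic factors over fixed ones.

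## 1 Introduction

In a contextual bandit problem, a learner repeatedly chooses one of $K$ actions, each described by a feature vector, and sees a noisy reward for its choice. Neural networks are natural models for these rewards. Refitting and redeploying them is costly, so one would like to know what is lost by doing so only $B$ times.

Gu, Karbasi, Khosravi, Mirrokni and Zhou (2021) gave the first answer. Their BatchNeuralUCB has regret $\tilde O(\tilde d\sqrt T+\tilde dT/B)$ on a fixed grid, and $\tilde O(\tilde d\sqrt T)$ with $\tilde O(\tilde d)$ adaptive batches. Here $\tilde d$ is the effective dimension of the neural tangent kernel (NTK). Salgia, Vakili and Zhao (2023) reduced $\tilde d\sqrt T$ to $\sqrt{\tilde dT}$.

These results have two weaknesses. First, $\tilde d$ can be of order $T^{1-1/d}$ on the sphere $\mathbb S^{d-1}$, and no lower bound shows that so many batches are needed. Second, the bounds grow with the kernel norm of the reward, which can be infinite even for a Lipschitz function.

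We propose an algorithm, BatchNeuralElim, that addresses both. Our contributions are as follows.

- **Fixed batches.** Let $w_N$ be the Kolmogorov widths of the context domain in the NTK space, and let $S$ bound the norm of the reward. The cost of batching is
$$\frac TB\max_{N\le B}\min\{N,\,Sw_N\sqrt N\},$$
whatever the number of arms. We attain it together with the optimal sequential regret, and prove a matching lower bound on every domain. The algorithm does not need to know the domain.
- **Adaptive batches.** The cost is $T\min\{1,Sw_B/\sqrt B\}$, up to polylogarithmic changes in $B$.
- **General bounded rewards.** A root-mean-square approximation error $\zeta$ adds only $\tilde O(\sqrt K\zeta T)$. Neither $\tilde d$ nor the batch length amplifies it.

For example, on $\mathbb S^2$ with two arms and bounded kernel norm, the worst-case guarantees are:

| | Regret with $B$ fixed batches |
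|---|---|
| Gu et al. (2021) | $\tilde O(T^{7/6}+T^{5/3}/B)$ |
| Salgia et al. (2023) | $\tilde O(T^{5/6}+T^{5/3}/B)$ |
| This paper (also for adaptive batches) | $\tilde\Theta(T^{7/10}+T/B^{3/4})$ |

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The map $\mathrm{clip}_u$ is projection onto $[-u,u]$. Unless stated otherwise, $c$ and $C$ are positive absolute constants. A tilde on $O$ or $\Theta$ hides logarithmic factors, including $\log K$.

## 2 Related Work

**Batched Bandits.** For linear rewards and arbitrary contexts, Han et al. (2020) proved an upper bound $\tilde O(\sqrt{dT}+dT/B)$ and a lower bound $\Omega(\sqrt{dT}+\min\{T\sqrt d/B,T/\sqrt B\})$. Our batch lower bounds adapt their idea of showing a new direction in each batch. Abbasi-Yadkori et al. (2011) and Ruan et al. (2021) studied rare policy switches in the linear model. Far fewer batches suffice for a fixed action set (Li and Scarlett, 2022; Ma et al., 2026) or for i.i.d. contexts (Ruan et al., 2021; Jiang and Ma, 2024). We assume neither.

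**Bandits with Function Approximation.** Zhou et al. (2020) introduced NeuralUCB. Valko et al. (2013) and Kassraie and Krause (2022) obtained sequential regret $\tilde O(\sqrt{\tilde dT})$ for kernels and networks respectively. Salgia et al. (2023), the work closest to ours, added batching. Ma and Scarlett (2026) proved a lower bound for general kernels in terms of information gain, for sequential play over the whole domain. Deb et al. (2024) showed that NeuralUCB's bound is linear in $T$ in the worst case. A misspecification term $\sqrt K\zeta T$ appears, without batching, in Foster and Rakhlin (2020).

We use several known ideas:

- elimination in independent levels (Auer, 2002; Chu et al., 2011);
- exploration inversely proportional to the gap (Abe and Long, 1999);
- D-optimal design (Kiefer and Wolfowitz, 1960);
- robust estimation with an expected design matrix (Camilleri et al., 2021);
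- imputation of pending observations (Desautels et al., 2014);
- the ridge objective as a potential (Azoury and Warmuth, 2001);
- bounding information gain by projection (Vakili et al., 2021).

## 3 Problem Setting

**Model.** Let $T,K\ge2$ and $B\in[T]$. Round $t$ presents contexts $x_{t,1},\dots,x_{t,K}$ from a compact set $\mathcal X\subseteq\mathbb S^{d-1}$. The sequence is arbitrary, fixed in advance and unknown to the learner. Contexts may repeat.

**Reward.** Action $a$ yields $r_{t,a}=h(x_{t,a})+\xi_{t,a}$, where $h:\mathcal X\to[0,1]$ is unknown. The noise is independent across rounds, with mean zero and variance at most $\nu^2$. Put $\nu_1^2=1+\nu^2$.

**Goal.** The learner chooses actions $a_t$ to minimize
$$R_T=\sum_{t=1}^T\big[\max_a h(x_{t,a})-h(x_{t,a_t})\big].$$

**Reward Estimation.** Let $f(x;\theta)=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$ be a ReLU network of width $m$ and depth $L\ge2$. The entries of $\theta_0$ are independent $N(0,2/m)$. We fit the linearization at $\theta_0$, whose features are $\phi_{t,a}=\nabla_\theta f(x_{t,a};\theta_0)/\sqrt m$.

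**Batch Setting.** The rounds are split into at most $B$ intervals. Within each, the learner uses a single randomized map from the current contexts to actions, and it sees the rewards when the interval ends. In the *fixed* scheme the intervals are set beforehand. In the *adaptive* scheme the learner may end a batch after any round, based on what it has observed.

## 4 Algorithms

BatchNeuralElim takes $\nu$, a confidence level $\delta\in(0,1)$, and the parameters $S,\zeta$ of Assumption 5.2. Each scheme specifies a maximum batch length $n\le T$. Set
$$\iota=\log\frac{6T^3K^2L(1+S^2)}{\delta},\qquad \bar B=\frac Tn,\qquad \bar\zeta=\zeta+\frac1{TK},$$
$$\bar\nu^2=\nu_1^2+n\bar\zeta^2,\qquad \beta=288^2\bar\nu^2\iota .$$

The algorithm runs in *epochs* $J=J_0,J_0-1,\dots$, where $J_0=\max\{0,\lfloor-\log_2(\sqrt K\bar\zeta)\rfloor\}$. Note that $J_0+1\le\min\{\iota,T\sqrt K\}$. Epoch $J$ starts with no data and aims at average regret $\varepsilon=2^{-J}$. It has *levels* $\ell=0,\dots,J$, with parameters
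$$\Delta_\ell=2^{-\ell},\qquad p_\ell=\frac{\varepsilon}{\Delta_\ell},\qquad \tau_\ell=\frac{\Delta_\ell^2}{\beta},$$
$$\Lambda_\ell=\frac{\beta\bar Bp_\ell}{S^2},\qquad \mu_\ell=\min\Big\{\Lambda_\ell,\frac{\max\{\bar\nu^2,T\varepsilon^2/K\}}{S^2}\Big\}.$$
We drop $\ell$ when it is clear.

Each level divides time into *blocks* of at most $n$ rounds. A round $s$ that visits the level is assigned a distribution $\pi_s$ over actions. Using only its completed blocks, the level stores the set $\mathcal D$ of rounds played at that level, and the matrix
$$G=\sum_{s\text{ visiting}}\ \sum_a p\,\pi_s(a)\,\phi_{s,a}\phi_{s,a}^\top .$$

**Algorithm 1 (round $t$).** Start at level $0$ with $\mathcal A=[K]$.

1. Put $V=\mu I+G$ and $U=\Lambda I+G$.
2. Let $\pi_t$ be the average of three distributions on $\mathcal A$:
   - the uniform distribution;
   - a point mass on a maximizer of $\|\phi_{t,a}\|_{U^{-1}}$;
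   - a maximizer $\pi^\circ$ of $\log\det\big(V+\frac{np}3\sum_a\pi(a)\phi_{t,a}\phi_{t,a}^\top\big)$.
3. Put $A=np\sum_a\pi_t(a)\phi_{t,a}\phi_{t,a}^\top$ and $Z=V+A$. *Flag* the round at this level if some $a\in\mathcal A$ has $\|\phi_{t,a}\|_{Z^{-1}}^2>\tau$ or $\|\phi_{t,a}\|_{U^{-1}}^2>\tau$.
4. With probability $p$, play $a_t\sim\pi_t$ and finish the round.
5. Otherwise compute, for each $a\in\mathcal A$,
$$z_a=(I+U^{-1}A)Z^{-1}\phi_{t,a},\qquad \hat h_a=\sum_{s\in\mathcal D}\mathrm{clip}_{\bar\nu\|z_a\|_G/\sqrt\iota}\big(\langle z_a,\phi_{s,a_s}\rangle r_{s,a_s}\big).$$
Keep the actions with $\hat h_a\ge\max_{a'\in\mathcal A}\hat h_{a'}-\Delta/4$, and go to the next level.

Every round finishes, because $p_J=1$.

The matrix $A$ is the expected design of a whole block of copies of the current round. Apart from clipping, Step 5 imputes the rewards of those copies by a ridge fit with the larger regularizer $\Lambda$, and then refits with the smaller regularizer $\mu$. Using two regularizers keeps $K$ out of the cost of batching.

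### 4.1 Fixed Batch Size Scheme

Take $n=\lceil T/B\rceil$, so that $B/2\le\bar B\le B$. Batches, and the blocks of all levels, end at multiples of $n$ and at $T$. At the end of a batch, the epoch ends if some level $\ell$ has accumulated more than $Tp_\ell$ flags during the epoch. This cannot happen when $J=0$.

A block contains at most $k_\ell:=n$ flags.

### 4.2 Adaptive Batch Size Scheme

Suppose $B':=\lfloor B/(128\iota^3)\rfloor\ge1$. Take $B_1=\lfloor B/(4\iota^2)\rfloor$ and $n=\lceil T/B_1\rceil$. Then
$$\bar B\ge B/(16\iota^2)\ge8\iota B'.\tag{1}$$

A block of level $\ell$ ends at each multiple of $n$, and also as soon as it contains $k_\ell:=\lceil np_\ell\rceil$ flags of that level. The epoch ends as soon as some level has more than $Tp_\ell$ flags. A batch ends whenever a block or an epoch does. Each level refreshes only at its own block ends, which keeps it independent of the deeper levels.

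Flags end at most $(Tp_\ell+1)/k_\ell\le2B_1$ blocks per level and epoch. So there are at most $B_1+2\iota^2B_1+\iota\le B$ batches.

## 5 Main Results

**Definition 5.1** (Jacot et al., 2018). For unit vectors $x,x'$, put $\Sigma^{(1)}=\tilde\kappa^{(1)}=\langle x,x'\rangle$ and
$$\Sigma^{(l+1)}=2\mathbb E[\sigma(u)\sigma(v)],\qquad \tilde\kappa^{(l+1)}=2\tilde\kappa^{(l)}\mathbb E[\sigma'(u)\sigma'(v)]+\Sigma^{(l+1)},$$
where $u,v$ are standard normal with correlation $\Sigma^{(l)}$. Write $\tilde\kappa=\tilde\kappa^{(L)}$. In the normalization of Gu et al., the NTK is $\kappa=(\tilde\kappa+\Sigma^{(L)})/2$, so that $\kappa\preceq\tilde\kappa\preceq2\kappa$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $H$ its Gram matrix on the $TK$ contexts.

**Assumption 5.2.** The numbers $S>0$ and $\zeta\ge0$ are such that some $h_0$ with $\|h_0\|_{\mathcal H}\le S$ satisfies
$$\sum_t\max_a\big(h(x_{t,a})-h_0(x_{t,a})\big)^2\le T\zeta^2 .$$

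*Remark.* Every $h$ has such pairs $(S,\zeta)$. Gu et al. assume $H\succeq\lambda_0I$ and $S^2\ge2\mathbf h^\top H^{-1}\mathbf h$, where $\mathbf h$ lists the mean rewards. That implies the case $\zeta=0$. We need no $\lambda_0$.

**Definition 5.3.** The Kolmogorov widths of $\mathcal X$ are
$$w_N=\inf_{E\subseteq\mathcal H,\ \dim E\le N}\ \sup_{x\in\mathcal X}\ \mathrm{dist}_{\mathcal H}(\kappa(x,\cdot),E).$$
They determine three rates:
$$\mathcal R_{\rm seq}=\max_{N\in[T]}\min\Big\{T,\ \nu_1\sqrt{NT},\ STw_N\sqrt{\min\{1,K/N\}}\Big\},$$
$$\mathcal R_{\rm fix}(B)=\frac TB\max_{N\in[B]}\min\{N,Sw_N\sqrt N\},\qquad \mathcal R_{\rm ada}(B)=T\min\Big\{1,\frac{Sw_B}{\sqrt B}\Big\}.$$

To compare with earlier work, for $\lambda\ge S^{-2}$ put
$$\gamma=1+\log\det(I+H/\lambda)=1+\tilde d\log(1+TK/\lambda),$$
$$\mathcal R_\lambda=\sqrt{T\big(\nu_1^2\gamma+\lambda S^2\min\{K,\gamma\}\big)} .$$

**Theorem 5.4 (fixed scheme).** Let Assumption 5.2 hold and let $m\ge\mathrm{poly}(T,K,L,S,\log(1/\delta))$. With probability at least $1-\delta$,
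$$R_T\le C\iota^2\big(\mathcal R_{\rm seq}+\mathcal R_{\rm fix}(B)+\nu_1\sqrt T+T/B+\sqrt K\zeta T\big),\tag{2}$$
and, for every $\lambda\ge S^{-2}$,
$$R_T\le C\iota^2\big(\mathcal R_\lambda+\gamma T/B+\sqrt K\zeta T\big).\tag{3}$$

*Remark.* The fixed-grid bound of Gu et al. is $\tilde O((\nu\tilde d+\sqrt{\lambda\tilde d}\,S)\sqrt T+\tilde dT/B)$. With $\zeta=0$, bound (3) improves it for all $\lambda$ at once and recovers the rate of Salgia et al. Bound (2) can be polynomially smaller than both. Since the algorithm does not use $\mathcal X$, one may take $\mathcal X$ to be the set of contexts that actually occur.

**Theorem 5.5 (adaptive scheme).** Assume the same conditions and $B'\ge1$. With probability at least $1-\delta$,
$$R_T\le C\iota^2\big(\mathcal R_{\rm seq}+\mathcal R_{\rm ada}(B')+\nu_1\sqrt T+\sqrt K\zeta T\big),\tag{4}$$
and, for every $\lambda\ge S^{-2}$ with $3\gamma\le B'$,
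$$R_T\le C\iota^2\big(\mathcal R_\lambda+\sqrt K\zeta T\big).\tag{5}$$

**Theorem 5.6 (lower bounds).** Fix any $\mathcal X,S,K,T,B$, and let the noise be $N(0,\nu^2)$ with $\nu\ge1$. Over instances with $\zeta=0$, the worst-case expected regret of every learner is at least

- $c\,(\mathcal R_{\rm seq}+\mathcal R_{\rm fix}(B))$ in the fixed scheme;
- $c\,\mathcal R_{\rm seq}$ in the adaptive scheme, and also $c\,\mathcal R_{\rm ada}(24B)$ if $B\le T/2$.

*Remark.* Suppose the problem is nondegenerate, in the sense that $Sw_1\ge1$. Taking $N=1$ gives $\mathcal R_{\rm seq}\ge\min\{T,\nu_1\sqrt T\}$ and $\mathcal R_{\rm fix}(B)\ge T/B$. With $\delta=1/T$, the minimax regret of the fixed scheme is therefore
$$\tilde\Theta\big(\mathcal R_{\rm seq}+\mathcal R_{\rm fix}(B)\big).$$

**Corollary 5.7.** Let $\mathcal X=\mathbb S^{d-1}$ and $\nu=1$, with $d,L\ge3$ constant. The following hold in both schemes.

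(i) For $S=1$, $\zeta=0$ and every $K$, the minimax regret is
$$\tilde\Theta\Big(\min\big\{T^{1-\frac1{2d}},\ \sqrt T\,(KT)^{\frac{d-1}{4d-2}}\big\}+TB^{-\frac d{2d-2}}\Big).$$

(ii) Let $K$ and $\alpha\in(0,1]$ be constant. For rewards with $|h(x)-h(x')|\le\|x-x'\|^\alpha$, the minimax regret is
$$\tilde\Theta\Big(T^{1-\frac{\alpha}{2\alpha+d-1}}+TB^{-\frac\alpha{d-1}}\Big).$$

BatchNeuralElim attains both rates on a fixed grid.

*Remark.* When $\tilde d$ is bounded, adaptive batches reduce the required number of updates from about $\sqrt T$ to about $\log T$ (Gu et al., 2021). On the full sphere this advantage disappears. For constant $K$ in (i), $\tilde\Theta(T^{(d-1)/(2d-1)})$ batches are necessary and sufficient to match the sequential rate, in either scheme.

## 6 Proof of the Main Results

### 6.1 Proof of Theorems 5.4 and 5.5

We need five lemmas. The first passes from the kernel to the network. For a subspace $E$ of the feature space, let
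$$d_t(E)=\max_a\mathrm{dist}(\phi_{t,a},E),\qquad \hat w_N=\min_{\dim E\le N}\max_td_t(E).$$
Let $\hat H$ be the Gram matrix of the features, and put $\rho=(STK)^{-2}$.

**Lemma 6.1.** With probability at least $1-\delta/2$:

(a) $h(x_{t,a})=\langle\theta^*,\phi_{t,a}\rangle+e_{t,a}$, where $\|\theta^*\|\le S$ and $\sum_t\max_ae_{t,a}^2\le T\bar\zeta^2$;

(b) $\|\phi_{t,a}\|^2\le L+\rho$ and $\hat w_N^2\le2w_N^2+\rho$;

(c) $\log\det(I+\hat H/\lambda)\le2\gamma$ for all $\lambda\ge S^{-2}$.

*Proof.* Theorem 3.1 of Arora et al. (2019), in our scaling, states the following. If $m\ge\mathrm{poly}(L,1/u,\log(1/\delta'))$, then for two fixed unit vectors the inner product of their features is within $u$ of $\tilde\kappa$, with probability at least $1-\delta'$. Take $u=\rho/(TK)$ and a union bound over pairs. Since $\tilde\kappa(x,x)=L$, this gives the norm bound in (b), and
$$H-\rho I\preceq\hat H\preceq2H+\rho I .$$

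Let $\mathbf h_0$ list the values of $h_0$, and let $\Phi$ have the features as columns. Then $\mathbf h_0\mathbf h_0^\top\preceq S^2H\preceq S^2(\Phi^\top\Phi+\rho I)$. Hence $\mathbf h_0=\Phi^\top\theta^*+\sqrt\rho\,v$ with $\|\theta^*\|^2+\|v\|^2\le S^2$. The triangle inequality gives (a).

The vectors $(\sqrt2\,\kappa(x_{t,a},\cdot),\sqrt\rho\,\mathbf e_{t,a})\in\mathcal H\oplus\mathbb R^{TK}$, with $\mathbf e_{t,a}$ the standard basis, have Gram matrix $2H+\rho I\succeq\hat H$. So a linear contraction maps them to the $\phi_{t,a}$. Taking the image of $E\oplus\{0\}$ gives the width bound.

Finally, $\log\det(I+\hat H/\lambda)\le2\log\det(I+H/\lambda)+TK\rho/\lambda\le2\gamma$. ∎

We condition on this event from now on.

**Independence.** Give each triple (epoch, level, round) its own coin, action randomization and copy of the noise. Only one copy of the noise is used per round, so the law of the process is unchanged. For the analysis, continue each epoch to time $T$, ignoring the rule that ends it. The true epoch is a prefix of this continuation.

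Fix an epoch and a level $\ell$. Condition on the randomness of earlier epochs and of levels $0,\dots,\ell-1$. This determines the visiting rounds and their sets $\mathcal A$. It then determines all $\pi_t$, $G$, $z_a$, flags and blocks of level $\ell$, since none of these uses the coins or rewards of level $\ell$.

For a visiting round $t$, let $\omega_t\in\mathbb R_+^{TK}$ have entry $p\pi_t(a)$ at $(t,a)$ and zeros elsewhere. Let $\omega^{(t)}$ be the sum of these vectors over the blocks completed before $t$, and let $\omega^\infty$ be their total. Write $G(\omega)=\sum_{s,a}\omega_{s,a}\phi_{s,a}\phi_{s,a}^\top$. In round $t$ we have $G=G(\omega^{(t)})$ and $A=G(n\omega_t)$.

**Lemma 6.2.** Let $F$ be concave and coordinatewise nondecreasing on $\mathbb R_+^{TK}$. If a set $\mathcal I$ of visiting rounds has at most $j$ elements in each block, then
$$\sum_{t\in\mathcal I}\big[F(\omega^{(t)}+j\omega_t)-F(\omega^{(t)})\big]\le j\,\big[F(\omega^\infty)-F(0)\big].$$

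*Proof.* Consider a block that moves the weight from $\omega$ to $\omega'$, and let $\mathcal I'$ be the part of $\mathcal I$ in it. Then
$$\omega'\ge\Big(1-\frac{|\mathcal I'|}j\Big)\omega+\frac1j\sum_{t\in\mathcal I'}(\omega+j\omega_t).$$
Apply monotonicity and Jensen's inequality, and sum over blocks. ∎

The next lemma controls the bias. In round $t$, put $b=\sum_{s,a}\omega^{(t)}_{s,a}h(x_{s,a})\phi_{s,a}$.

**Lemma 6.3.** Let $\ell<J$. In every unflagged round, $\|z_a\|_G\le3\sqrt\tau$ for all $a\in\mathcal A$. In all but $2^{14}Tp$ of the unflagged rounds,
$$\max_{a\in\mathcal A}|\langle z_a,b\rangle-h(x_{t,a})|\le3\Delta/32 .$$

*Proof.* Fix an unflagged round and $a\in\mathcal A$. Put $\phi=\phi_{t,a}$ and $\psi=Z^{-1}\phi$, so that $\|\psi\|_Z\le\sqrt\tau$. Since $A\psi=\phi-V\psi$, $V\preceq U$ and $V\preceq Z$,
$$\|A\psi\|_{U^{-1}}\le\|\phi\|_{U^{-1}}+\|\psi\|_V\le2\sqrt\tau .\tag{6}$$
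Hence $\|z_a\|_G\le\|\psi\|_Z+\|A\psi\|_{U^{-1}}\le3\sqrt\tau$.

For a target $y\in\mathbb R^{TK}$ and $r>0$, define
$$\mathcal L_r^y(\omega)=\min_v\Big\{r\|v\|^2+\sum_{s,a}\omega_{s,a}(\langle v,\phi_{s,a}\rangle-y_{s,a})^2\Big\},$$
$$D_r^y(t)=\mathcal L_r^y(\omega^{(t)}+n\omega_t)-\mathcal L_r^y(\omega^{(t)}).$$
The function $\mathcal L_r^y$ is a minimum of nondecreasing affine functions and vanishes at $0$. Lemma 6.2 gives
$$\sum_tD_r^y(t)\le n\,\mathcal L_r^y(\omega^\infty).\tag{7}$$

Let $v^y$ be the minimizer in $\mathcal L_\mu^y(\omega^{(t)}+n\omega_t)$, and put $P_a[y]=\langle v^y,\phi\rangle-y_{t,a}$. This is linear in $y$.

Let $u=U^{-1}b$. Let $Y$ have columns $\sqrt{np\pi_t(a')}\,\phi_{t,a'}$, so that $A=YY^\top$. Let $q$ have entries $\sqrt{np\pi_t(a')}\,(\langle u,\phi_{t,a'}\rangle-h(x_{t,a'}))$. The normal equations give $Zv^{\mathbf h}=b+Au-Yq$, while $\langle z_a,b\rangle=\psi^\top(b+Au)$. With $g=\Phi^\top\theta^*$, we obtain
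$$\langle z_a,b\rangle-h(x_{t,a})=P_a[g]+P_a[e]+\psi^\top Yq .\tag{8}$$

*The first two terms.* The objective with weights $\omega^{(t)}$, evaluated at $v^y$, is at least its minimum. Also $\pi_t(a)\ge1/(3K)$. Therefore $D_\mu^y(t)\ge\frac{np}{3K}P_a[y]^2$, and (7) gives
$$\sum_t\max_aP_a[y]^2\le\frac{3K}p\,\mathcal L_\mu^y(\omega^\infty).$$

For $y=e$, taking $v=0$ shows $\mathcal L_\mu^e(\omega^\infty)\le pT\bar\zeta^2$. As $J\ge1$, we have $K\bar\zeta^2\le\varepsilon^2\le p\Delta^2$. So the sum is at most $3Tp\Delta^2$.

For $y=g$, taking $v=\theta^*$ shows $\mathcal L_\mu^g(\omega^\infty)\le\mu S^2$. If $\mu S^2\le T\varepsilon^2/K$, the sum is again at most $3Tp\Delta^2$. Otherwise $\mu S^2\le\bar\nu^2$, and in every unflagged round
$$|P_a[g]|=\mu|\phi^\top Z^{-1}\theta^*|\le S\sqrt{\mu\tau}\le\Delta/32 .$$

*The third term.* Expanding the ridge objective around its minimizer $u$ gives
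$$D_\Lambda^{\mathbf h}(t)=\min_v\{\|v\|_U^2+\|Y^\top v+q\|^2\}.$$
At the minimizing $v$, Cauchy–Schwarz and (6) give
$$(\psi^\top Yq)^2=\big(\psi^\top Y(Y^\top v+q)-\psi^\top Av\big)^2\le\big(\|\psi\|_A^2+\|A\psi\|_{U^{-1}}^2\big)D_\Lambda^{\mathbf h}(t)\le5\tau D_\Lambda^{\mathbf h}(t).$$
By (7), the right side sums to at most
$$5\tau n(\Lambda S^2+pT\bar\zeta^2)=5Tp\Delta^2(1+n\bar\zeta^2/\beta)\le10Tp\Delta^2 .$$

By Markov's inequality, some term of (8) exceeds $\Delta/32$ in absolute value in at most $32^2(3+3+10)Tp=2^{14}Tp$ unflagged rounds. ∎

**Lemma 6.4.** With probability at least $1-\delta/2$, every epoch has regret at most $C(\iota T\varepsilon+\iota+n')$. Here $n'=n$ in the fixed scheme and $n'=1$ in the adaptive scheme.

*Proof.* Condition as above and fix $(t,a)$. For a visiting round $s$ in a completed block, let $X_s=\langle z_a,\phi_{s,a_s}\rangle r_{s,a_s}$ if $s$ is played at this level, and $X_s=0$ otherwise. These variables are independent, with
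$$\sum_s\mathbb EX_s=\langle z_a,b\rangle,\qquad\sum_s\mathbb EX_s^2\le v^2:=\bar\nu^2\|z_a\|_G^2 .$$
Since $(|x|-u)_+\le x^2/(4u)$, clipping at $v/\sqrt\iota$ changes the total mean by at most $v\sqrt\iota/4$. By Bernstein's inequality, the clipped sum is within $(\sqrt2+4/3)v\sqrt\iota$ of its mean, except with probability $2e^{-\iota}$. The case $v=0$ is trivial. So in an unflagged round,
$$|\hat h_a-\langle z_a,b\rangle|\le3v\sqrt\iota\le9\bar\nu\sqrt{\tau\iota}=\Delta/32 .$$
By a Chernoff bound, at most $2Tp+\iota$ rounds are played at this level, except with probability $e^{-\iota}$. Over all epochs and levels, the failure probability is at most $(J_0+1)^2(2TK+1)e^{-\iota}\le\delta/2$.

Call a round *inaccurate* at a level if it reaches Step 5 there and some estimate errs by more than $\Delta/8$. The true epoch has at most $Tp+n'$ flags at that level. By Lemma 6.3, it has at most $(2^{14}+1)Tp+n'$ inaccurate rounds there.

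An accurate elimination from a set containing an optimal action keeps that action, and leaves only actions with gap at most $\Delta_\ell/2=\Delta_{\ell+1}$. All gaps are initially at most $\Delta_0=1$. So a round has regret at most $\Delta_\ell$, where $\ell$ is the first level at which it is played or inaccurate. The regret of the epoch is thus at most
$$\sum_{\ell\le J}\Delta_\ell\big[(2^{14}+3)Tp_\ell+\iota+n'\big].$$
The lemma follows from $\Delta_\ell p_\ell=\varepsilon$ and $\sum_\ell\Delta_\ell\le2$. ∎

It remains to count flags. Put $\Gamma=\log\det(I+G(\omega^\infty)/\mu)$.

**Lemma 6.5.** For every subspace $E$, the number of flags at a level is at most
$$\frac{3\beta p}{\varepsilon^2}\,\Gamma+2\iota\dim E\,\Big(k-1+\frac{4\beta p}{\varepsilon^2}\Big)+\#\{t:d_t(E)^2>\Lambda\tau/2\}.$$
Moreover, for every $N$,
$$\Gamma\le\iota N+pT\hat w_N^2/\mu .\tag{9}$$

*Proof.* We have $\Lambda\ge\mu\ge p/S^2$ and $\|G(\omega^\infty)\|\le pT(L+\rho)$. Hence
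$$\log(1+\|G(\omega^\infty)\|/\mu)\le\iota.\tag{10}$$
For (9), apply Fischer's determinant inequality to a subspace attaining $\hat w_N$ and its orthogonal complement. Bound the first block by (10), and the second by $\log\det(I+X)\le\mathrm{tr}\,X$.

*Flags caused by $Z$.* Let $Z^\circ=V+\frac{np}3\sum_a\pi^\circ(a)\phi_{t,a}\phi_{t,a}^\top\preceq Z$. First-order optimality of $\pi^\circ$, followed by $1-1/x\le\log x$, gives for every $a\in\mathcal A$
$$\frac{np}3\|\phi_{t,a}\|^2_{(Z^\circ)^{-1}}\le\mathrm{tr}\big((Z^\circ)^{-1}(Z^\circ-V)\big)\le\log\frac{\det Z^\circ}{\det V}.$$
So each such flag has $\log(\det Z/\det V)>np\tau/3$. By Lemma 6.2 with $F=\log\det(\mu I+G(\cdot))$ and $j=n$, there are at most $3\Gamma/(p\tau)$ of them.

*Flags caused by $U$.* Consider those with $d_t(E)^2\le\Lambda\tau/2$. There are none if $E=\{0\}$. Otherwise let the columns of $Q$ be an orthonormal basis of $E$, and put
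$$F(\omega)=-\log\det\big(Q^\top(\Lambda I+G(\omega))^{-1}Q\big).$$
The matrix $(Q^\top U^{-1}Q)^{-1}$ has quadratic form $y\mapsto\min\{x^\top Ux:Q^\top x=y\}$, which is concave and nondecreasing in $U$. So $F$ is concave and nondecreasing. By (10), $F(\omega^\infty)-F(0)\le\iota\dim E$.

Let $\phi$ be the feature that receives the point mass in Step 2, and put $s=\|\phi\|_{U^{-1}}^2>\tau$. Then $G(k\omega_t)\succeq r\phi\phi^\top$ with $r=kp/3$. Put
$$s'=s-\min_{x\in E}\|\phi-x\|_{U^{-1}}^2\ \ge\ s-d_t(E)^2/\Lambda\ \ge\ s/2 .$$
The Sherman–Morrison formula and the matrix determinant lemma give
$$F(\omega^{(t)}+k\omega_t)-F(\omega^{(t)})\ge-\log\Big(1-\frac{rs'}{1+rs}\Big)\ge\frac{r\tau}{2(1+r\tau)}.$$
By Lemma 6.2 with $j=k$, there are at most $2\iota\dim E\,(k+3/(p\tau))$ such flags. Finally, $1/(p\tau)=\beta p/\varepsilon^2\ge1$. ∎

We now combine the lemmas.

*Proof of Theorems 5.4 and 5.5.* Fix one of the bounds (2)–(5). Let $T\varepsilon_0$ be the expression in its parentheses, with $\bar\zeta$ in place of $\zeta$. This replacement adds at most $1$.

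We claim that, for a small absolute constant $c$, an epoch with $\eta:=\varepsilon_0/\varepsilon\le c/\iota$ has at most $Tp_\ell$ flags at each level. Such an epoch runs until time $T$.

The claim implies the bound. The first epoch has $\varepsilon\le2\sqrt K\bar\zeta\le2\varepsilon_0$, and $\varepsilon$ doubles between epochs. So every epoch has $\varepsilon\le2\iota\varepsilon_0/c$. Summing Lemma 6.4 over at most $\iota$ epochs, and using $1\le n'\le2T\varepsilon_0$, gives $R_T\le C\iota^2T\varepsilon_0$.

To prove the claim, put $\Xi=T\varepsilon_0^2/\bar\nu^2$. At each level we find a subspace $E$ such that

- (C1) $\Gamma\le8\iota\Xi+5\eta T\varepsilon^2/\beta$;
- (C2) $\dim E\le4\Xi$;
- (C3) $(k-1)\dim E\le Tp/(8\iota)$;
- (C4) $\#\{t:d_t(E)^2>\Lambda\tau/2\}\le Tp/4$.

Lemma 6.5 then bounds the number of flags by
$$\big(56\cdot288^2\iota^2\eta^2+15\eta+\tfrac12\big)Tp\le Tp .$$
Throughout we use $T^{-1/2}\le\varepsilon_0\le c$, $\ \varepsilon_0\le\Delta$, $\ S^2\rho\le\varepsilon_0^2$ and $S^2\Lambda\tau=\bar B\varepsilon\Delta$.

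**Bounds (2) and (4).** Let $N_0=\lfloor T\varepsilon_0^2/\nu_1^2\rfloor+1\le2T\varepsilon_0^2/\nu_1^2\le T$. Both $T$ and $\nu_1\sqrt{N_0T}$ exceed $T\varepsilon_0\ge\mathcal R_{\rm seq}$. The definition of $\mathcal R_{\rm seq}$ therefore gives, at $N=N_0$,
$$S^2w_N^2\le\varepsilon_0^2\max\{1,N/K\}.\tag{11}$$

Let $M=B$ in the fixed scheme and $M=B'$ in the adaptive scheme. In both cases $M\le2\bar B$, and $S^2w_M^2\le\varepsilon_0^2M$ because $\varepsilon_0<1$. So (11) also holds at $N=KM$, and hence at $N_*=\min\{N_0,KM\}$. Moreover
$$\bar\nu^2N_*\le\nu_1^2N_0+n\bar\zeta^2KM\le4T\varepsilon_0^2,$$
that is, $N_*\le4\Xi$.

Next we choose, for each level, an integer $M_\ell\le2\bar B$ with
$$(k_\ell-1)M_\ell\le Tp_\ell/(8\iota),\qquad S^2w_{M_\ell}^2\le2\bar B\varepsilon_0\Delta_\ell .\tag{12}$$

- In the adaptive scheme take $M_\ell=B'$. The first inequality follows from (1), and the second from $S^2w_{B'}^2\le\varepsilon_0^2B'$.
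- In the fixed scheme take $M_\ell=\lfloor B\varepsilon_0/\Delta_\ell\rfloor+1$. Since $B\varepsilon_0\ge1$, we have $M_\ell\le2\eta Bp_\ell\le B$. With $k_\ell-1\le T/B$, this gives the first inequality. Since $TM_\ell/B>T\varepsilon_0\ge\mathcal R_{\rm fix}(B)$, we have $Sw_{M_\ell}\sqrt{M_\ell}\le B\varepsilon_0$. This gives the second.

By (11), the number $N_\ell=\min\{N_*,M_\ell\}$ also satisfies (12). Lemma 6.1(b) then gives $\hat w_{N_\ell}^2\le5\eta\Lambda_\ell\tau_\ell$. A subspace attaining $\hat w_{N_\ell}$ satisfies (C2) and (C3), and the set in (C4) is empty.

For (C1), suppose first that $\mu_\ell=\Lambda_\ell$. Then $p_\ell/\mu_\ell=1/\Lambda_J$, and (9) with $N=N_J$ gives
$$\Gamma\le4\iota\Xi+5\eta T\varepsilon^2/\beta .$$
Otherwise $\mu_\ell S^2=\max\{\bar\nu^2,T\varepsilon^2/K\}\ge\bar\nu^2\max\{1,N_*/K\}$. Then (9) with $N=N_*$, together with (11) and Lemma 6.1(b), gives $\Gamma\le4\iota\Xi+3\Xi$.

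**Bounds (3) and (5).** Here $\gamma\le\bar B$, because $\gamma\le B\varepsilon_0$ in the fixed scheme and $\gamma\le B'$ in the adaptive scheme. Thus $n\bar\zeta^2\gamma\le T\bar\zeta^2$, and
$$\bar\nu^2\gamma+\lambda S^2\min\{K,\gamma\}\le T\varepsilon_0^2 .\tag{13}$$

Let $E$ be spanned by the eigenvectors of $\sum_{t,a}\phi_{t,a}\phi_{t,a}^\top$ with eigenvalue above $\lambda$. Lemma 6.1(c) and the inequality $\log(1+x)\ge\min\{1,x\}\log2$ give
$$\dim E\le3\gamma,\qquad\sum_td_t(E)^2\le3\lambda\gamma .$$
Now (C2) follows from (13). Condition (C3) follows from $3\gamma T/B\le3\eta Tp$ in the fixed scheme, and from $3\gamma\le B'$ and (1) in the adaptive scheme. By Markov's inequality, the count in (C4) is at most
$$\frac{6\lambda S^2\gamma}{\bar B\varepsilon\Delta}\le6\eta^2Tp .$$

For (C1), Lemma 6.1(c) and concavity of the logarithm give $\Gamma\le2\gamma\max\{1,p\lambda/\mu\}$. We apply (13) in three cases.

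- If $\mu=\Lambda$, then $\gamma p\lambda/\mu\le\lambda S^2/\beta\le\Xi$.
- If $\mu<\Lambda$ and $K\le\gamma$, then $\mu\ge T\varepsilon^2/(KS^2)\ge\lambda$.
- If $\mu<\Lambda$ and $K>\gamma$, then $\gamma\lambda/\mu\le\gamma\lambda S^2/\bar\nu^2\le\Xi$.

In every case $\Gamma\le2\Xi$. This proves the claim. ∎

### 6.2 Proof of Theorem 5.6

We use the restricted invertibility theorem of Spielman and Srivastava (2012, Theorem 2) in the following special case. If $v_1,\dots,v_j\in\mathbb R^r$ satisfy $\sum_iv_iv_i^\top=I$, then some $\lfloor r/4\rfloor$ of them have Gram matrix $\succeq\frac r{4j}I$.

**Lemma 6.6.** Let $N\ge1$ and $w_N>0$, and put $M=\max\{2,\lfloor(N+1)/8\rfloor\}$. There are $M$ points of $\mathcal X$ on which every $y\in\mathbb R^M$ is interpolated by a function of $\mathcal H$-norm at most $4\|y\|/w_N$.

*Proof.* It suffices to find $M$ points with Gram matrix $\succeq(w_N^2/16)I$. We begin with the classical maximum-volume argument. Let $\mathcal V_j$ be the largest Gram determinant of $j$ points of $\mathcal X$. Since $w_N>0$, both $\mathcal V_N$ and $\mathcal V_{N+1}$ are positive.

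Every $\kappa(x,\cdot)$ has squared distance at most $\mathcal V_{N+1}/\mathcal V_N$ from the span of a maximizing $N$-tuple. So $w_N^2\le\mathcal V_{N+1}/\mathcal V_N$. Let $X$ be the Gram matrix of a maximizing $(N+1)$-tuple. By Cramer's rule,
$$(X^{-1})_{ii}\le\mathcal V_N/\mathcal V_{N+1}\le w_N^{-2}.$$

The inverse of a principal submatrix of $X$ is dominated by the corresponding submatrix of $X^{-1}$. So any two of the points have Gram matrix $\succeq(w_N^2/2)I$. This settles the case $M=2$.

In general, $\mathrm{tr}\,X^{-1}\le(N+1)/w_N^2$. Hence $X\succeq(w_N^2/2)\Pi$ for an orthogonal projection $\Pi$ of rank $r\ge(N+1)/2$. This $\Pi$ is the Gram matrix of $N+1$ vectors in $\mathbb R^r$ with $\sum_iv_iv_i^\top=I$. Restricted invertibility gives a principal submatrix of $\Pi$ of size $\lfloor(N+1)/8\rfloor$ that is $\succeq I/8$. ∎

**Lemma 6.7.** Fix $M\ge2$ points and $\Delta\in(0,1]$, and let the noise be $N(0,\nu^2)$. Consider instances whose contexts are among these points and whose mean rewards lie in $[0,\Delta]$. Every learner has worst-case expected regret at least

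(a) $\frac T8\min\{\Delta,\nu\sqrt{M/(8T)}\}$ if $M\le2T$, even when at most $\max\{1,M/K\}$ of the means are nonzero;

(b) $(M-1)T\Delta/(4B)$ in the fixed scheme, if $M\le B+1$;

(c) $T\Delta/16$ in the adaptive scheme, if $M\ge2B+1$ and $B\le T/2$.

*Proof.* When fewer than $K$ points are shown, the other actions are duplicates.

(a) Let $j=\min\{K,M\}$ and form $g=\lfloor M/j\rfloor\le T$ disjoint groups of $j$ points. Show each group for $T'=\lfloor T/g\rfloor$ consecutive rounds, and a single point in any remaining rounds. In each group, independently, a uniformly random point has mean $\Delta'=\min\{\Delta,\nu\sqrt{M/(8T)}\}$. All other points have mean zero.

We use the standard argument of Auer et al. (2002). Fix the other groups, and let $T_i$ count the plays of point $i$ of the current group. Comparing with the instance where this group has all means zero, Pinsker's inequality gives
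$$\mathbb E_iT_i\le\mathbb E_0T_i+\frac{T'\Delta'}{2\nu}\sqrt{\mathbb E_0T_i}.$$
Since $j/T'\ge M/(2T)$, the average of the right side over $i$ is at most $T'/j+T'/4\le3T'/4$. The total regret is at least $gT'\Delta'/4\ge T\Delta'/8$.

(b) Give one reference point mean $\Delta/2$. Give each other point mean $0$ or $\Delta$, by independent fair coins. In each of the $M-1$ longest batches (counting empty batches if necessary), show the reference and one new point. In all other rounds show only the reference.

The chosen batches contain at least $(M-1)T/B$ rounds. In each of these rounds the action is independent of the new point's coin, so the expected regret is $\Delta/4$.

(c) Use the same prior, with one new point in each of $2B$ disjoint intervals of length $\lfloor T/(2B)\rfloor\ge T/(4B)$. Let $\mathcal E_i$ be the event that no batch ends in interval $i$. Until a batch ends in that interval, nothing the learner observes depends on its coin. So $\mathcal E_i$, together with the actions taken in the interval on $\mathcal E_i$, is independent of the coin.

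The interval therefore contributes at least $\mathbb P(\mathcal E_i)\,T\Delta/(16B)$. Since there are at most $B$ batches, $\sum_i\mathbb P(\mathcal E_i)\ge B$. ∎

*Proof of Theorem 5.6.* Take the points of Lemma 6.6, for which $N/16\le M\le N+1$. Let $h_0$ interpolate the chosen means, and let $h$ be $h_0$ truncated to $[0,1]$. If at most $j$ means are nonzero, then $\Delta=\min\{1,Sw_N/(4\sqrt j)\}$ ensures $\|h_0\|_{\mathcal H}\le S$, so Assumption 5.2 holds with $\zeta=0$. Now apply Lemma 6.7.

- Part (a), with $j=\max\{1,M/K\}$ and the best $N\in[T]$, gives $c\,\mathcal R_{\rm seq}$. Here we use $\nu_1\le\sqrt2\,\nu$.
- Part (b), with $j=M$ and the best $N\in[B]$, gives $c\,\mathcal R_{\rm fix}(B)$.
- Part (c), with $N=24B$ and $j=M=3B$, gives $c\,\mathcal R_{\rm ada}(24B)$.

Terms with $w_N=0$ vanish, and the larger of two bounds is at least half their sum. ∎

### 6.3 Proof of Corollary 5.7

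Put $D=d-1$. Constants may now depend on the parameters that the corollary holds fixed. A fixed grid is a special adaptive one. So it suffices to prove the upper bounds for the fixed scheme and the lower bounds for the adaptive scheme.

For $L\ge3$, the eigenvalue of $\tilde\kappa$ on spherical harmonics of degree $j$ is $\Theta((1+j)^{-d})$ (Bietti and Bach, 2021, Corollary 3). No eigenvalue vanishes, because $\tilde\kappa$ is a power series in $\langle x,x'\rangle$ with nonnegative coefficients, infinitely many of each parity being nonzero. The same estimate holds for $\kappa$. The multiplicity of degree $j$ is $\Theta((1+j)^{d-2})$.

The harmonics of degree at most $j$ span a space of dimension $\Theta(j^D)$. By the addition formula, every $\kappa(x,\cdot)$ has squared distance $\Theta(1/j)$ from it. Conversely, the mean squared distance of $\kappa(x,\cdot)$ from any $N$-dimensional subspace is at least the sum of the eigenvalues after the $N$ largest. Hence $w_N=\Theta(N^{-1/(2D)})$, and
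$$\mathcal R_{\rm fix}(B)=O\big(STB^{-d/(2D)}\big).\tag{14}$$

(i) In $\mathcal R_{\rm seq}$, the increasing term $\sqrt{NT}$ meets the decreasing term at
$$N\asymp\min\{T^{D/d},(KT)^{D/(2d-1)}\}.$$
This gives the first term of the rate. Also $\mathcal R_{\rm ada}(24B)=\Theta(TB^{-d/(2D)})$, which matches (14). Apply (2) with $\delta=1/T$, and Theorem 5.6. For $B>T/2$ the first term dominates.

(ii) By Jackson's theorem on the sphere (Newman and Shapiro, 1964), for each $j\ge1$ there is a polynomial $q_j$ of degree at most $j$ with $\|h-q_j\|_\infty\le Cj^{-\alpha}$. By the eigenvalue estimate, every polynomial $q$ of degree at most $j$ has $\|q\|_{\mathcal H}\le Cj^{d/2}\|q\|_\infty$. For $j$ a power of two, telescoping over dyadic degrees gives $\|q_j\|_{\mathcal H}\le Cj^{d/2-\alpha}$. So Assumption 5.2 holds with
$$S=Cj^{d/2-\alpha},\qquad \zeta=Cj^{-\alpha}.$$

Take the largest power of two $j\le\min\{B^{1/D},T^{1/(2\alpha+D)}\}$. For $N\le j^D$ we have $\sqrt{NT}\le Tj^{-\alpha}$. For $N\ge j^D$ we have $Sw_N/\sqrt N\le Cj^{-\alpha}$. Together with (14), this shows that every term in the parentheses of (2) is $O(Tj^{-\alpha})$. That is the upper bound.

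For the lower bound, take $M$ points at mutual distance at least $cM^{-1/D}$. By McShane's extension theorem and truncation, any values in $[0,cM^{-\alpha/D}]$ on them extend to an admissible reward. Apply Lemma 6.7(a) with $M=\lceil T^{D/(2\alpha+D)}\rceil+1$, and Lemma 6.7(c) with $M=2B+1$. For $B>T/2$ the first term again dominates. ∎

## 7 Conclusions

The cost of batching in neural contextual bandits is determined by the Kolmogorov widths of the contexts, and it can be polynomially smaller than effective-dimension bounds suggest. One algorithm attains it on every domain and tolerates rewards outside the kernel space.

The results have some limits. The algorithm fits the linearized network and needs $S$ and $\zeta$ as inputs. Our noise may be heavy-tailed but must be independent across rounds, whereas Gu et al. allow conditionally sub-Gaussian noise. The adaptive bounds match only up to a polylogarithmic factor in $B$, which matters when the widths decay faster than any polynomial.

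## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Abe, Long (1999). Associative reinforcement learning using linear probabilistic concepts. ICML.
- Arora, Du, Hu, Li, Salakhutdinov, Wang (2019). On exact computation with an infinitely wide neural net. NeurIPS.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Azoury, Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning.
- Bietti, Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. ICLR.
- Camilleri, Katz-Samuels, Jamieson (2021). High-dimensional experimental design and kernel bandits. ICML.
- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions. AISTATS.
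- Deb, Ban, Zuo, He, Banerjee (2024). Contextual bandits with online neural regression. arXiv:2312.07145.
- Desautels, Krause, Burdick (2014). Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. JMLR.
- Foster, Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML.
- Gu, Karbasi, Khosravi, Mirrokni, Zhou (2021). Batched neural bandits. arXiv:2102.13028.
- Han et al. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. NeurIPS.
- Jiang, Ma (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.
- Kassraie, Krause (2022). Neural contextual bandits without regret. AISTATS.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. Canad. J. Math.
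- Li, Scarlett (2022). Gaussian process bandit optimization with few batches. arXiv:2110.07788.
- Ma, Chen, Scarlett (2026). Batched kernelized bandits: refinements and extensions. arXiv:2603.12627.
- Ma, Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Newman, Shapiro (1964). Jackson's theorem in higher dimensions. In *On Approximation Theory*.
- Ruan, Yang, Zhou (2021). Linear bandits with limited adaptivity and learning distributional optimal design. arXiv:2007.01980.
- Salgia, Vakili, Zhao (2023). Provably and practically efficient neural contextual bandits. arXiv:2206.00099.
- Spielman, Srivastava (2012). An elementary proof of the restricted invertibility theorem. arXiv:0911.1114.
- Vakili, Khezeli, Picheny (2021). On information gain and regret bounds in Gaussian process bandits. AISTATS.
- Valko, Korda, Munos, Flaounas, Cristianini (2013). Finite-time analysis of kernelised contextual bandits. UAI.
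- Zhou, Li, Gu (2020). Neural contextual bandits with UCB-based exploration. ICML.
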